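\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{init}[theorem]{Initialization}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\title{Depth Without Alignment:\\ Hessian Spectral Bifurcation from Almost Every Balanced Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng et al.\ showed that the Hessian of a depth-$L$ linear network develops a dominant and a bulk cluster of eigenvalues whose ratio is of order $L$. Their theorem needs whitened inputs, a target with equal nonzero singular values, and an initialization that already has the singular vectors of the target. We remove all three conditions. For any positive definite input covariance, any nonzero target and almost every balanced initialization, gradient flow produces a limiting dominant-to-bulk ratio in $[L/\chi,L\chi]$, where $\chi$ is explicit and bounded independently of $L$. The only exception is a sign obstruction for square invertible targets. We determine how fast the spectrum converges, and we extend the conclusion to gradient descent with small steps.

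The main step is a global convergence theorem. At every depth, almost every balanced trajectory avoids all saddle points, including the non-strict ones, unless that obstruction is present. For balanced initializations this answers a question left open by Bah, Rauhut, Terstiege and Westdickenberg.
\end{abstract}

\section{Introduction}

The Hessian of a trained neural network usually has a few large eigenvalues that stand apart from the rest \cite{sagun,ghorbani}. These outliers limit the usable step size, and they are often traced to structure in the data \cite{papyan}. Deng, Liao, Ouyang, Pang and Yang \cite{deng} showed that depth alone can create them. For a linear network with input dimension $d_0$, output dimension $d_L$ and a target of rank $r$, they found $r^2$ dominant eigenvalues that are about $L$ times larger than $(d_0+d_L-2r)r$ bulk eigenvalues. In their setting the inputs are whitened, the nonzero singular values of the target equal one, and the initialization is \emph{aligned}: it shares its singular vectors with the target. Training then reduces to scalar recursions. A randomly drawn initialization is almost never aligned.

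Much is known about the spectrum at a given balanced point. Ghosh et al.\ \cite{ghosh} list the Hessian eigenvalues at the balanced minimum of deep matrix factorization. Singh, Monzio Compagnoni and Orvieto \cite{singh26} compute the Gauss-Newton eigenvalues at any balanced point for isotropic inputs, and give upper bounds for other inputs. These formulas describe a trained network only if one knows where training ends.

For $L\ge3$ this has been a persistent difficulty, because the loss has saddle points with no direction of negative curvature \cite{kawaguchi}. Bah et al.\ \cite{bah} proved that almost every gradient flow trajectory tends to a minimizer among the matrices of \emph{some} rank $k$, and left open whether $k$ is as large as possible. Chitour, Liao and Couillet \cite{chitour} made a related conjecture, and \cite{elhishi,gusev} give recent accounts of the problem. Global convergence is known in special situations, such as a small initial loss \cite{arora19}, very wide layers \cite{duhu}, a layer with one neuron \cite{eftekhari,chen}, or four layers with a balancing regularizer and conditions on the target \cite{luo}. Achour, Hryniewicz and Westdickenberg \cite{achour} use a blow-up to exclude a class of non-strict saddles under a tameness hypothesis. Balanced weights form a null set of parameter space, so statements that hold almost everywhere in that space do not cover them.

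\begin{center}
\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black,title=Key Question]
\textbf{Q:} Does training produce a spectral gap of order $L$ when the data are arbitrary and the initialization knows nothing about the target?
\end{tcolorbox}
\end{center}

\textbf{We show that it does, from almost every balanced initialization of any scale, apart from one topological obstruction.} Our contributions are as follows.

\begin{itemize}
\item \textbf{C1 (Global Convergence):} At every depth, almost every balanced gradient flow trajectory reaches the best predictor that its initial rank allows. The exception occurs when the initial product and the target are square with determinants of opposite signs (Theorem~\ref{thm:conv}).
\item \textbf{C2 (Bifurcation without Alignment):} The dominant and bulk clusters appear for general data, with a ratio between $L/\chi$ and $L\chi$ (Theorem~\ref{thm:main}). The lower bound is attained. The clusters persist under small steps and small imbalance (Theorem~\ref{thm:gd}).
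\item \textbf{C3 (Rate):} The spectrum converges exponentially if the initial rank equals $r$. If the initial rank is larger and $L\ge3$, the error is of exact order $t^{-1/(L-1)}$ (Theorem~\ref{thm:main}).
\end{itemize}

\section{Preliminary}

\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\lambda_j$ for the $j$th largest eigenvalue. We put $W^{k:l}=W^k\cdots W^l$, which is the identity if $k<l$. The manifold of $d_L\times d_0$ matrices of rank $k$ is $\cM_k$, and ``almost every'' refers to its volume measure. For $k=\min\{d_0,d_L\}$ this is Lebesgue measure.

\smallskip\noindent\textbf{Deep Linear Neural Network.}
The parameters are $\theta=(W^1,\dots,W^L)$, with $L\ge2$ and $W^l\in\R^{d_l\times d_{l-1}}$. The network computes $\mathbf x\mapsto W\mathbf x$, where $W=W^{L:1}$. Its imbalance is
\[
\Delta(\theta)=\max_{l<L}\big\|(W^{l+1})^\top W^{l+1}-W^l(W^l)^\top\big\|,
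\]
and $\theta$ is \emph{balanced} if $\Delta(\theta)=0$.

\smallskip\noindent\textbf{Loss Function.}
Let $\Sigma=\mathbb E[\mathbf x\mathbf x^\top]$ be invertible, let $\Sigma_{yx}=\mathbb E[\mathbf y\mathbf x^\top]$, and call $\Phi=\Sigma_{yx}\Sigma^{-1}$ the \emph{target}. Up to an additive constant, the squared loss is
\[
f(\theta)=\ell(W),\qquad \ell(W)=\tfrac12\big|(W-\Phi)\Sigma^{1/2}\big|^2 .
\]
The residual is $R=R(W)=(\Phi-W)\Sigma=-\nabla\ell(W)$.

\smallskip\noindent\textbf{Gauss-Newton Decomposition.}
Let $J$ be the differential of $\theta\mapsto W$. As in \cite{singh21,deng}, we split $H=\nabla^2f$ as $H_o+H_f$. Here $H_o$ is the quadratic form $\xi\mapsto|(J\xi)\Sigma^{1/2}|^2$, and $H_f$ is the Hessian of $-\langle R,W^{L:1}\rangle$ with $R$ held fixed.

\smallskip\noindent\textbf{Balanced Initialization.}
We use the scheme of \cite{arora19,deng} and allow any rank.

\begin{init}\label{init}
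Fix $1\le d\le\min_l d_l$ and $A\in\cM_d$. Let $\theta_0$ be any balanced tuple with product $A$.
\end{init}

\noindent\textbf{Training Dynamics.}
Gradient descent is $\theta_{t+1}=\theta_t-\eta\nabla f(\theta_t)$, and gradient flow is $\dot\theta=-\nabla f(\theta)$. The flow preserves balance, and its product $W_t$ obeys \cite{arora18}
\begin{equation}\label{eq:flow}
\dot W=\cA_W(R),\qquad \cA_W(Y)=\sum_{l=1}^L(WW^\top)^{\frac{L-l}{L}}\,Y\,(W^\top W)^{\frac{l-1}{L}} .
\end{equation}

\section{Hessian Bifurcation Theory}

\subsection{Theorem Assumptions}

\begin{assumption}[Nondegenerate Data]\label{as:data}
The extreme eigenvalues of $\Sigma$ are $0<\beta_-\le\beta_+$. The target has rank $r\ge1$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$.
\end{assumption}

\begin{assumption}[Orientation]\label{as:or}
If $d_0=d_L$, then $\det A\cdot\det\Phi\ge0$.
\end{assumption}

\noindent\textbf{Remark.}
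Assumption~\ref{as:data} is in force throughout. (The covariance in \cite{deng} may be padded with zeros. Deleting the unused input coordinates removes only zero eigenvalues of $H$.) Assumption~\ref{as:or} is automatic unless $d_0=d_L=r$, and in that case there is no bulk. It is necessary for convergence to $\Phi$, because the flow preserves rank and hence the sign of the determinant.

\subsection{Main Result}

Without alignment the singular vectors move during training, so we first determine where the flow ends.

\begin{theorem}[Global Convergence]\label{thm:conv}
Run gradient flow from Initialization~\ref{init}. For almost every $A\in\cM_d$ satisfying Assumption~\ref{as:or}, $W_t$ converges to a minimizer of $\ell$ among all matrices of rank at most $d$. In particular, $W_t\to\Phi$ if $d\ge r$.
\end{theorem}

\noindent\textbf{Explain.}
The rank of $W_t$ is $d$ at all finite times, but it could drop in the limit and leave part of the target unlearned. Theorem~\ref{thm:conv} says that this happens only on a null set. The target may have repeated or zero singular values.

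To describe the limiting spectrum, let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be the nonzero eigenvalues of the operator $Y\mapsto\cA_\Phi(Y\Sigma^{1/2})\Sigma^{1/2}$, followed by zeros. Put
\[
q=2-\frac2L,\qquad
\chi=\frac{\beta_+}{\beta_-}\Big(\frac{\sigma_1}{\sigma_r}\Big)^{q}\le\frac{\beta_+}{\beta_-}\Big(\frac{\sigma_1}{\sigma_r}\Big)^2 .
\]

\begin{theorem}[Hessian Bifurcation without Alignment]\label{thm:main}
Run gradient flow from Initialization~\ref{init} with $d\ge r$. For almost every $A\in\cM_d$ satisfying Assumption~\ref{as:or}, and more generally whenever $W_t\to\Phi$, we have $\lambda_j(H_t)\to\lambda_j^*$ for all $j$. The limits fall into three groups.
\begin{enumerate}
\item \textbf{(Dominant Space)} The first $r^2$ lie in $[L\beta_-\sigma_r^q,\;L\beta_+\sigma_1^q]$.
\item \textbf{(Bulk Space)} The next $(d_0+d_L-2r)r$ lie in $[\beta_-\sigma_r^q,\;\beta_+\sigma_1^q]$.
\item \textbf{(Zero Space)} All others are zero.
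\end{enumerate}
Hence every dominant limit and every bulk limit satisfy
\begin{equation}\label{eq:ratio}
\frac L\chi\le\frac{\lambda^*_{\rm dom}}{\lambda^*_{\rm bulk}}\le L\chi .
\end{equation}
The error $\max_j|\lambda_j(H_t)-\lambda_j^*|$ is $O(e^{-ct})$ for some $c>0$ if $d=r$. If $d>r$, it is $O(t^{-1})$ for $L=2$ and $\Theta(t^{-1/(L-1)})$ for $L\ge3$. The constants in these rates may depend on the trajectory.
\end{theorem}

\noindent\textbf{Explain.}
The data can spread each cluster by a factor of at most $\chi$, while depth moves the clusters apart by a factor $L$. For any fixed data they are therefore separated once $L>\chi$. The formula for the limits is the balanced-point computation of \cite{ghosh,deng,singh26}. What is new is that training reaches these limits, and the rate at which it does.

\noindent\textbf{Remark.}
The exponential error bound of \cite{deng} is derived for products of rank exactly $r$. Our lower bound shows that the flow has no such bound when $d>r$ and $L\ge3$, even if it is aligned. The same surplus modes cause the polynomial decay of the loss studied in \cite{elhishi}.

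In the data model of \cite{deng}, the ratio $L$ is thus the generic outcome of training.

\begin{corollary}[Whitened Data]\label{cor}
Let $\Sigma=I$ and $\sigma_1=\dots=\sigma_r=1$, with $r<\max\{d_0,d_L\}$. Let all hidden widths be at least $\min\{d_0,d_L\}$, and draw $A$ from any density on $\R^{d_L\times d_0}$. Almost surely, $r^2$ eigenvalues of $H_t$ tend to $L$, another $(d_0+d_L-2r)r$ tend to $1$, and the rest tend to $0$.
\end{corollary}

Gradient descent does not preserve balance when the initialization is not aligned. The effect on the limiting spectrum is at most of first order.

\begin{theorem}[Gradient Descent]\label{thm:gd}
Let $d\ge r$. For almost every $A\in\cM_d$ satisfying Assumption~\ref{as:or} there are $\eta_0,C>0$ with the following property. Gradient descent with step size $0<\eta\le\eta_0$, started at any point at distance $\delta\le\eta_0$ from $\theta_0$, converges to a global minimizer $\theta_\infty$, and
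\[
\max_j|\lambda_j(H(\theta_\infty))-\lambda_j^*|\le C(\eta+\delta).
\]
\end{theorem}

\noindent\textbf{Proof Sketch.}
Suppose that $W_t$ tends to a saddle of rank $k<d$. We split the network into a rank-$k$ part and a vanishing subnetwork $b$, which is driven by the unlearned residual (Lemma~\ref{lem:split}). Following the blow-up idea of \cite{achour}, we study the direction $b/|b|$. We do not need it to converge. We show that it becomes stationary (Lemma~\ref{lem:stat}) and that the rescaled Hessian keeps a spectral gap (Lemmas~\ref{lem:dich} and~\ref{lem:gap}). Some rotation of the input or output space is then unstable, except in the case excluded by Assumption~\ref{as:or}. Rotations preserve balance, so the instability acts inside the balanced set. A cone estimate (Lemma~\ref{lem:repel}) and the Lebesgue density theorem give Theorem~\ref{thm:conv}. The same splitting at the limit $\Phi$ gives the rates. Complete proofs are in Appendix~\ref{app}.

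\section{Examples}

\noindent\textbf{Unwhitened Data.}
Take the dimensions simulated in \cite{deng}: $d_0=10$, $d_L=16$, hidden width $20$ and $r=4$. Let $A$ be Gaussian, $\beta_+/\beta_-=2$ and $\sigma_1/\sigma_4=3/2$. Then $\chi\le9/2$. For every $L\ge5$, almost surely $16$ eigenvalues separate from a bulk of $72$, by a limiting factor of at least $2L/9$.

\smallskip\noindent\textbf{Sharpness of the Gap.}
Let $r<d_0$, and suppose that the right singular vectors of $\Phi$ satisfy $\Sigma v_j=\beta_jv_j$, with $\beta_r=\beta_-$ and $\beta_{r+1}=\beta_+$. The limiting eigenvalues are then $\nu_{ij}\beta_j$, with $\nu_{ij}$ as in \eqref{eq:nu}. For $L\ge\chi$, the smallest dominant one is $L\beta_-\sigma_r^q$ and the largest bulk one is $\beta_+\sigma_1^q$. So the lower bound in \eqref{eq:ratio} is attained.

\smallskip\noindent\textbf{The Obstruction.}
Let $\Phi$ be square and invertible, and let $A$ be a standard Gaussian matrix. By Theorem~\ref{thm:conv}, the flow learns $\Phi$ with probability exactly $1/2$ at every depth.

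\section{Conclusion}

In balanced linear networks, a Hessian gap proportional to depth is the generic result of training. It needs neither special data nor an initialization adapted to the target, because saddle points of every order attract only a null set of correctly oriented initializations. Two questions remain. Our threshold $\eta_0$ and the time at which the gap opens are not explicit, whereas \cite{deng} has an explicit step size in the aligned case. Global convergence from almost every strongly unbalanced initialization is also not settled here.

\appendix

\section{Proof of Main Theorems}\label{app}

\subsection{Notation and Standard Facts}

Write $m=d_L$ and $n=d_0$. Differential inequalities for norms and singular values hold for almost every $t$. ``Integrable'' means integrable in $t$ near infinity. We use the following known facts.

\begin{itemize}
\item[(F1)] A balanced gradient flow exists for all $t\ge0$ and converges to a critical point of $f$. Its product keeps its rank and solves \eqref{eq:flow}. For $W\in\cM_k$, the operator $\cA_W$ is symmetric and positive semidefinite, with range $T_W\cM_k$ \cite[Lemmas 2 and 8, Theorem 5, Proposition 12]{bah}.
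\item[(F2)] A bounded gradient flow trajectory of an analytic function has finite length (\L ojasiewicz). Bounded gradient descent iterates that lower such a function by at least $\eta|\nabla f|^2/2$ in each step converge to a critical point \cite{absil}.
\item[(F3)] Let $s_i^L$ be the $i$th singular value of $W_t$, where $i\le d$. Then $\frac{d}{dt}\log s_i=s_i^{L-2}u_i^\top Rv_i$ for a corresponding singular pair $(u_i,v_i)$ \cite[Theorem 3]{achl}.
\item[(F4)] Let a smooth vector field vanish at $0$. Split its linearization into subspaces $E^{cs}$ and $E^u$, belonging to eigenvalues with real part $\le0$ and $>0$. All points whose forward orbits stay in a sufficiently small neighborhood of $0$ lie on the graph of one Lipschitz map $E^{cs}\to E^u$ \cite[Theorem III.7, applied to the time-one map]{shub}.
\end{itemize}

The matrix powers in \eqref{eq:flow} are smooth on $\cM_d$. So the time-$t$ map $\varphi_t$ is a diffeomorphism of $\cM_d$ onto an open subset. If $\theta$ is a critical point of $f$, the gradients of the outer layers give $RW^\top=0$ and $W^\top R=0$. Hence its product is a critical point of $\ell$ on $\cM_{\rk W}$. Finally, starting from an SVD of $W^1$ and inducting on $l$, every balanced tuple can be written as
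\begin{equation}\label{eq:bal}
W^l=\sum_i e_i\,u_{l,i}u_{l-1,i}^\top,\qquad e_i>0,\quad (u_{l,i})_i\text{ orthonormal for each }l .
\end{equation}

\subsection{The Flow near a Limit Point}

We begin with the critical points on a fixed-rank manifold. Their description is classical (see \cite{bah}), and we include the short proof to cover repeated singular values.

\begin{lemma}\label{lem:crit}
Let $X_*$ be a critical point of $\ell|_{\cM_k}$. Near $X_*$, the critical set is a manifold whose tangent space at $X_*$ is the kernel of the Hessian. If the Hessian is positive semidefinite, then $X_*$ minimizes $\ell$ among matrices of rank at most $k$. If $X_*=\Phi$, the Hessian is positive definite. Otherwise $\ell(X_*)\ge\tau^2/2$, where $\tau$ is the least nonzero singular value of $\Phi\Sigma^{1/2}$.
\end{lemma}

\begin{proof}
The substitution $X\mapsto X\Sigma^{1/2}$ reduces to $\Sigma=I$. By criticality there are orthonormal bases in which $X_*=\diag(\tau_i)\oplus0$ and $\Phi-X_*=0\oplus\diag(\tau_j')$, with $\tau_i>0$ and $\tau'_j\ge0$. This gives the last claim. Nearby matrices of rank $k$ have blocks $\diag(\tau_i)+E_1$, $E_2$, $E_3$ and $E_3(\diag(\tau_i)+E_1)^{-1}E_2$. The quadratic part of $\ell$ is therefore
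\[
\tfrac12\big(|E_1|^2+|E_2|^2+|E_3|^2\big)-\sum_{i,j}\frac{\tau_j'}{\tau_i}(E_3)_{ji}(E_2)_{ij},
\]
and the Hessian has eigenvalues $1$ and $1\pm\tau_j'/\tau_i$. They are positive if $X_*=\Phi$. If they are nonnegative, then $\tau'_j\le\tau_i$ for all $i,j$, and the Eckart--Young theorem applies.

Suppose a value occurs $p$ times among the $\tau_i$ and $p'$ times among the $\tau'_j$. Replacing $I_p\oplus0$ in the corresponding block of $X_*$ by any orthogonal projection of rank $p$ in $\R^{p+p'}$ gives a critical point. These points form a manifold of dimension $\sum pp'$, which is the nullity of the Hessian. By the implicit function theorem, the critical set lies locally in a manifold of that dimension, so the two coincide.
\end{proof}

From now on we fix a trajectory $W_t$ in $\cM_d$ with limit $X_*\in\cM_k$, and put $h=d-k$. For $X\in\cM_k$ near $X_*$, choose smooth orthonormal frames $U=U(X)$ of $\ker X^\top$ and $V=V(X)$ of $\ker X$. Then $T_X\cM_k=\{Y:U^\top YV=0\}$. Let $b=(B^1,\dots,B^L)$ be a network of widths $n-k,h,\dots,h,m-k$, which is absent if $h=0$. Define
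\begin{gather*}
Z=B^{L:1},\qquad \Psi(X,b)=X+UZV^\top,\qquad \rho=|b|,\\
M=U^\top RV,\qquad R_T=R-UMV^\top,\qquad p_M(b)=\langle M,B^{L:1}\rangle,
\end{gather*}
where $R=R(\Psi(X,b))$. Derivatives of $p_M$ are taken in $b$ with $M$ fixed. Let $\cS$ be the set of $(X,b)$ near $(X_*,0)$ with $b$ balanced and $\rk Z=h$. Equation \eqref{eq:flow} is not smooth where the rank drops, but it becomes smooth in these variables.

\begin{lemma}[Splitting]\label{lem:split}
The set $\cS$ is a manifold and $\Psi:\cS\to\cM_d$ is a submersion. Near $(X_*,0)$ there is a smooth system
\begin{equation}\label{eq:lift}
\dot X=\mathcal G(X,b)R_T,\qquad \dot b=\nabla p_M(b)+\cN(X,\dot X)\,b,
\end{equation}
which preserves $\cS$, and whose solutions in $\cS$ are mapped by $\Psi$ to solutions of \eqref{eq:flow}. Here $\mathcal G(X,b)$ is an invertible linear map of $T_X\cM_k$ with $\mathcal G(X,0)=\cA_X$, and $\cN$ is skew-symmetric and linear in $\dot X$.
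\end{lemma}

\begin{proof}
The map $B^{l+1}\mapsto(B^{l+1})^\top B^{l+1}$ is a submersion to the symmetric matrices at every matrix of full column rank. The balance equations are triangular in the layers, so they are independent on $\cS$, and $\cS$ is a manifold. For every matrix $M'$, the field $\nabla p_{M'}$ conserves each $(B^{l+1})^\top B^{l+1}-B^l(B^l)^\top$. For balanced $b$ it moves $Z$ with velocity $\cA_Z(M')$. By (F1), these velocities fill the tangent space of the rank-$h$ matrices. Since $(X,Z)\mapsto X+UZV^\top$ is a local diffeomorphism at $(X_*,0)$, the map $\Psi$ is a submersion.

Put $\cN b=(-B^1\dot V^\top V,0,\dots,0,-U^\top\dot UB^L)$. The matrices $U^\top\dot U$ and $\dot V^\top V$ are skew, so $\cN$ is skew and preserves balance. For balanced $b$, the second equation in \eqref{eq:lift} gives
\[
\tfrac{d}{dt}\Psi=\mathcal T\dot X+U\cA_Z(M)V^\top,\qquad
\mathcal T\dot X=\dot X+(I-UU^\top)\dot UZV^\top+UZ\dot V^\top(I-VV^\top).
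\]
Here $\mathcal T$ is a linear map of $T_X\cM_k$, equal to the identity at $Z=0$. Let $\hat\cA(Y)=\sum_lQ^{L-l}YP^{l-1}$, where
\begin{equation}\label{eq:PQ}
Q=(XX^\top)^{1/L}+UB^L(B^L)^\top U^\top,\qquad P=(X^\top X)^{1/L}+V(B^1)^\top B^1V^\top .
\end{equation}
This operator is smooth in $(X,b)$ and preserves $T_X\cM_k$. For balanced $b$ it equals $\cA_\Psi$, and $\hat\cA(R)=\hat\cA(R_T)+U\cA_Z(M)V^\top$. So $\mathcal G=\mathcal T^{-1}\hat\cA$ has the required properties. The rank of $Z$ is preserved because \eqref{eq:flow} preserves rank.
\end{proof}

On $\cS$, the matrix $X$ is the best rank-$k$ approximation of $W=\Psi(X,b)$, and $\rho^2=L\sum_{i>k}s_i^2$. A solution of \eqref{eq:flow} that stays near $X_*$ therefore lifts to a solution of \eqref{eq:lift} that stays near $(X_*,0)$. We fix such a lift $z(t)=(X,b)$ of $W_t$ for large $t$. Both $X$ and $M$ are smooth functions of $W$ near $X_*$, and $|R_T|\asymp|\dot X|$. By (F2),
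\begin{equation}\label{eq:int}
|\dot X|,\ |\dot M|\ \text{and}\ |R_T|\ \text{are integrable.}
\end{equation}

Suppose the Hessian of $\ell|_{\cM_k}$ at $X_*$ is positive semidefinite. By Lemma~\ref{lem:crit} there are coordinates $y=(y_c,y_s)$ centered at $X_*$ in which the critical set is $\{y_s=0\}$ and the Hessian at $0$ is $0\oplus I$. Now $R_T$ is minus the gradient of $\ell|_{\cM_k}$ at $X$, plus a term linear in $Z$. Hence
\begin{equation}\label{eq:y}
\dot y=E(y,b)\,y_s+F(y,b)\,Z
\end{equation}
with smooth linear maps $E$ and $F$. The $y_s$-block of $E(0,0)$ is negative definite, since it is minus a principal block of the positive definite matrix representing $\cA_{X_*}$. In particular,
\begin{equation}\label{eq:ys}
\tfrac{d}{dt}|y_s|\le-c|y_s|+C\rho^L .
\end{equation}

\subsection{The Vanishing Modes}

In this subsection $k<d$, and no sign is assumed for the Hessian at $X_*$. We first estimate the force on one vanishing mode.

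\begin{lemma}\label{lem:force}
For $k<i\le d$ and large $t$, there is $\gamma_i(t)\in[\beta_-,\beta_+]$ such that
\[
u_i^\top Rv_i=-\gamma_is_i^L+O\big(|R_T|+|R^\top u_i|^2+|Rv_i|^2+\rho^{2L}\big).
\]
\end{lemma}

\begin{proof}
Drop the index $i$. Write $v=\bar v+v'$, with $v'$ in the row space of $X$ and $X\Sigma\bar v=0$. Put $\gamma=v^\top\Sigma\bar v=\bar v^\top\Sigma\bar v$. Then $\gamma\le v^\top\Sigma v\le\beta_+$. Since $v\perp v'$, we have $|\bar v|\ge1$ and so $\gamma\ge\beta_-$. As $Rv'=R_Tv'$ and $R=\Sigma_{yx}-W\Sigma$,
\[
u^\top Rv=u^\top\Sigma_{yx}\bar v-\gamma s^L+O(|R_T|).
\]
Using the pseudoinverse, $u^\top\Sigma_{yx}\bar v=(u^\top\Sigma_{yx})\,\Sigma_{yx}^+\,(\Sigma_{yx}\bar v)$. The first factor is $u^\top R+O(\rho^L)$. The last is $R\bar v+W\Sigma\bar v=Rv+O(|R_T|+\rho^L)$.
\end{proof}

Next we separate the size of $b$ from its direction. Put
\[
\omega=b/\rho,\qquad a=\rho^{L-2},\qquad \mu=p_M(\omega),\qquad g=\nabla p_M(\omega)-L\mu\,\omega .
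\]
Thus $g$ is the gradient of $p_M$ on the unit sphere, and $a\le1$ for large $t$. By \eqref{eq:bal}, $|g|$ depends only on $W$ and $k$, and not on the frames or the lift.

\begin{lemma}[Stationarity]\label{lem:stat}
We have $\int^\infty a\,dt=\infty$ and $\int^\infty a|g|^2dt<\infty$. Moreover $g\to0$ and $\mu\to\mu_\infty\le0$.
\end{lemma}

\begin{proof}
Since $p_M$ is homogeneous of degree $L$ and $\cN$ is skew,
\begin{equation}\label{eq:polar}
\dot\rho/\rho=La\mu,\qquad \dot\omega=ag+\cN\omega,\qquad \dot\mu=a|g|^2+O(|\dot X|+|\dot M|).
\end{equation}
As $\mu$ is bounded, \eqref{eq:int} shows that $a|g|^2$ is integrable and that $\mu$ converges. Since $\rho\to0$, the first equation forces $\int a=\infty$ and $\mu_\infty\le0$. Finally, $\frac{d}{dt}|g|^2=O(a|g|^2+|\dot X|+|\dot M|)$ is integrable. So $|g|$ converges, and the limit is zero because $\int a=\infty$.
\end{proof}

When $\mu_\infty=0$, stationarity does not constrain the relative sizes of the modes. The following lemma supplies the control we need.

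\begin{lemma}[Separation of Scales]\label{lem:dich}
If $\mu_\infty=0$ and $k<i\le d$, then either $s_i/\rho\to0$ or $\liminf s_i/\rho>0$.
\end{lemma}

\begin{proof}
Put $\hat s_j=s_j/\rho$ and $G=|\nabla p_M(\omega)|=(|g|^2+L^2\mu^2)^{1/2}$, so that $G\to0$. By \eqref{eq:bal}, the last and first layers of $\nabla p_M(\omega)$ have squared norms $\sum_{j>k}\hat s_j^{2L-2}|MV^\top v_j|^2$ and $\sum_{j>k}\hat s_j^{2L-2}|M^\top U^\top u_j|^2$. Hence
\begin{equation}\label{eq:Rv}
|Rv_j|+|R^\top u_j|\le2|R_T|+2G\hat s_j^{1-L}\qquad(k<j\le d).
\end{equation}
We have $\mu=\sum_{j>k}\hat s_j^Lu_j^\top Rv_j$, and $R$ is bounded. Lemma~\ref{lem:force} gives
\[
|\mu|\lesssim\rho^L+|R_T|+\sum_{k<j\le d}\hat s_j^L\min\{1,G^2\hat s_j^{2-2L}\}\lesssim\rho^L+|R_T|+G^{L/(L-1)},
\]
where we used $\min\{1,x\}\le x^{L/(2L-2)}$. The last term is $o(G)$, so $G\lesssim|g|+\rho^L+|R_T|$.

Let $x=s_i/s_{k+1}$ and note that $s_{k+1}\asymp\rho$. Fix $\epsilon>0$. At times when $x\ge\epsilon$, we combine (F3), Lemma~\ref{lem:force}, \eqref{eq:Rv} and the bound on $G$ to get
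\[
\tfrac{d}{dt}\log s_j=-\gamma_js_j^{2L-2}+O_\epsilon\big(\rho^{3L-2}+a|g|^2+|R_T|\big),\qquad j\in\{k+1,i\}.
\]
Take $\epsilon$ so small that $\beta_+(2\epsilon)^{2L-2}\le\beta_-/2$. For large $t$ with $x\in[\epsilon,2\epsilon]$, it follows that
\[
\tfrac{d}{dt}\log x\ge-C_\epsilon\big(a|g|^2+|R_T|\big).
\]
The right side is integrable, so $x$ cannot fall from $2\epsilon$ to $\epsilon$ at arbitrarily late times. This holds for all small $\epsilon$, which excludes $\liminf x=0<\limsup x$.
\end{proof}

\subsection{Instability of Saddle Points}

Relative perturbations of $b$ are governed by the symmetric operator
\[
S(t)=\nabla^2p_M(\omega)-L\mu I .
\]
We show that it has an unstable part that stays separated from the rest of its spectrum and can be excited without breaking balance.

\begin{lemma}[Persistent Gap]\label{lem:gap}
Suppose that $k<d$, that $X_*\ne\Phi$, and that Assumption~\ref{as:or} holds. There are $\alpha,\kappa\in(0,1)$ such that the following hold for all large $t$.
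\begin{enumerate}
\item $S(t)$ has no eigenvalue in $[\alpha,3\alpha]$.
\item Let $\Pi(t)$ be the spectral projection of $S(t)$ for $(3\alpha,\infty)$. There is a unit vector $\xi$ such that $(0,\xi)$ is tangent to $\cS$ at $z(t)$ and $|\Pi\xi|\ge2\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $M\to M_*\neq0$. For skew matrices $\Omega,\Omega'$, call $\xi=(\omega^1\Omega',0,\dots,0,\Omega\omega^L)$ a \emph{rotation vector} at $\omega$. Rotating the input and output of $b$ preserves $\cS$, so $(0,\xi)$ is tangent to $\cS$.

Let $\omega_*$ be a limit point of $\omega(t)$, and put $S_*=\nabla^2p_{M_*}(\omega_*)-L\mu_\infty I$. Write $\omega_*$ in the form \eqref{eq:bal}, with $\bar u_i=u_{L,i}$ and $\bar v_i=u_{0,i}$. By Lemma~\ref{lem:stat}, $\nabla p_{M_*}(\omega_*)=L\mu_\infty\omega_*$. The last and first layers of this equation read
\begin{equation}\label{eq:kkt}
e_i^{L-2}M_*\bar v_i=L\mu_\infty\bar u_i,\qquad e_i^{L-2}M_*^\top\bar u_i=L\mu_\infty\bar v_i .
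\end{equation}
We claim that (a) the positive eigenvalues of $S_*$ are at least some $\alpha_0>0$ independent of $\omega_*$, and (b) $\langle\xi,S_*\xi\rangle>0$ for some rotation vector $\xi$ at $\omega_*$.

\textbf{Case 1: $\mu_\infty=0$.}
By \eqref{eq:kkt}, $M_*^\top\omega_*^L=0$ and $M_*(\omega_*^1)^\top=0$. Only the term that varies both outer layers survives in the Hessian:
\[
\langle\xi,S_*\xi\rangle=2\langle M_*,\xi^L\omega_*^{L-1:2}\xi^1\rangle\quad\text{for every tuple }\xi .
\]
So each positive eigenvalue is a nonzero singular value of $M_*$ times some $e_i^{L-2}$. Lemma~\ref{lem:dich} bounds the $e_i$ from below uniformly, which proves (a). Let $(u,v)$ be a top singular pair of $M_*$. Then $u\perp\bar u_i$ and $v\perp\bar v_i$ for all $i$. The choice $\Omega=u\bar u_1^\top-\bar u_1u^\top$ and $\Omega'=\bar v_1v^\top-v\bar v_1^\top$ gives $\langle\xi,S_*\xi\rangle=2e_1^L\|M_*\|>0$, which proves (b).

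\textbf{Case 2: $\mu_\infty<0$.}
If $L=2$, then $S_*$ does not depend on $\omega_*$. If $L\ge3$, then by \eqref{eq:kkt} the $(\bar u_i,\bar v_i)$ are singular pairs of $-M_*$ with singular values $L|\mu_\infty|e_i^{2-L}$. So the $e_i$ lie in a fixed finite set. Complete these pairs to an SVD of $-M_*$, and complete the $u_{l,i}$ to orthonormal bases of the hidden layers. In these bases $(M_*,\omega_*)$ is one of finitely many diagonal configurations. This proves (a).

If $m-k\ge2$, take $\Omega'=0$ and any $\Omega$ with $\Omega\bar u_1\ne0$. Since $p_{M_*}$ is linear in the last layer, $\langle\xi,S_*\xi\rangle=L|\mu_\infty||\xi|^2>0$. The case $n-k\ge2$ is symmetric. Otherwise $m=n=d=k+1$, and $M$ and $Z$ are scalars with $MZ=\rho^L\mu<0$ for large $t$. The adjugate of $X$ is $c(X)VU^\top$, with $c$ continuous and nonzero. From $W_t=X+ZUV^\top$ and $\Phi=X_*+M_*UV^\top\Sigma^{-1}$ (the latter with frames at $X_*$), we get
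\[
\det W_t=c(X)Z,\qquad \det\Phi=c(X_*)M_*\,V^\top\Sigma^{-1}V .
\]
Thus $\det W_t\cdot\det\Phi<0$ for large $t$. As $\det W_t$ never vanishes, this contradicts Assumption~\ref{as:or}. So (b) holds.

The limit points form a compact set, which $\omega(t)$ approaches. By (b) and continuity, there is $c_0>0$ such that for each large $t$ some unit rotation vector has $\langle\xi,S\xi\rangle\ge c_0$. Take $\alpha<\min\{\alpha_0/3,c_0/2,1\}$. Then (a) gives the first assertion. The second follows from $c_0\le\alpha+\|S\||\Pi\xi|^2$, since $S$ is bounded.
\end{proof}

We now show that nearby trajectories in a suitable cone are pushed away from stationarity. Tildes denote quantities belonging to a second solution of \eqref{eq:lift}. Differences are taken in the coordinates $(y,b)$.

\begin{lemma}[Repulsion]\label{lem:repel}
Assume the hypotheses of Lemma~\ref{lem:gap}, and let the Hessian of $\ell|_{\cM_k}$ at $X_*$ be positive semidefinite. There is $\epsilon_0>0$ with the following property. For each large $T$ there is an open cone $\mathcal C$, containing a nonzero tangent vector of $\cS$ at $z(T)$, such that every solution $\tilde z$ with $\tilde z(T)-z(T)\in\mathcal C$ sufficiently small has $|\tilde g(t_1)|\ge\epsilon_0$ at some $t_1\ge T$.
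\end{lemma}

\begin{proof}
\textbf{Step 1: The projection moves slowly.}
We claim that $|y_s|=o(a)$. For $L=2$ this is clear, as $a=1$. For $L\ge3$ we have $\dot\rho/\rho\to0$, so \eqref{eq:ys} shows that $|y_s|/\rho^L$ is bounded. By \eqref{eq:y}, also $|\dot y|=o(a)$. Then $|\dot Z|=O(a\rho^L)$ and $|\dot M|=o(a)$. By \eqref{eq:polar} and Lemma~\ref{lem:stat}, $|\dot\omega|=o(a)$. Hence $\|\dot S\|=o(a)$, and the spectral gap gives $\|\dot\Pi\|=o(a)$.

\textbf{Step 2: Difference equations.}
Put $w=\tilde y-y$, $\zeta=(\tilde b-b)/\rho$ and $D=|w|+|\zeta|$. We work while $D\le\epsilon$, for a small $\epsilon\le1/2$. The constants $c,C$ below do not depend on $\epsilon$ or $T$. All $o(\cdot)$ terms refer to $t\to\infty$ and are uniform in $\tilde z$. We have
\[
|\tilde Z-Z|\le C\rho^L|\zeta|,\qquad |\tilde M-M|\le C(|w|+\rho^L|\zeta|).
\]
By \eqref{eq:y}, $\dot w=E(\tilde y,\tilde b)w_s+O\big((|y_s|+\rho^L)D\big)$. Therefore
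\begin{equation}\label{eq:w}
\tfrac{d}{dt}|w_s|\le-c|w_s|+o(a)D,\qquad |\dot w|\le C|w_s|+o(a)D .
\end{equation}
By \eqref{eq:lift} and \eqref{eq:polar},
\[
\dot\zeta=a\big[\nabla p_{\tilde M}(\omega+\zeta)-\nabla p_M(\omega)-L\mu\zeta\big]+(\tilde\cN-\cN)(\omega+\zeta)+\cN\zeta .
\]
The bracket is $S\zeta+O(|\zeta|^2+|\tilde M-M|)$. The other two terms are $O(|\dot w|+|\dot y|D)$. With $\Pi^\perp=I-\Pi$, Step 1 and \eqref{eq:w} yield
\begin{equation}\label{eq:zeta}
\tfrac{d}{dt}|\Pi\zeta|\ge3\alpha a|\Pi\zeta|-\mathcal E,\qquad
\tfrac{d}{dt}|\Pi^\perp\zeta|\le\alpha a|\Pi^\perp\zeta|+\mathcal E,
\end{equation}
where $\mathcal E=Ca|w_c|+C|w_s|+(C\epsilon+o(1))aD$.

\textbf{Step 3: An expanding cone.}
Let $\Gamma=|\Pi\zeta|-\kappa|\Pi^\perp\zeta|-K_1|w_c|-K_2|w_s|$. By \eqref{eq:w} and \eqref{eq:zeta},
\begin{align*}
\dot\Gamma-2\alpha a\Gamma\ \ge\ &\alpha a\big(|\Pi\zeta|+\kappa|\Pi^\perp\zeta|\big)+(2\alpha K_1-2C)\,a|w_c|\\
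&+(cK_2-CK_1-2C)|w_s|-(2C\epsilon+o(1))\,aD .
\end{align*}
Choose $K_1$ with $2\alpha K_1-2C\ge1$, and then $K_2\ge K_1$ with $cK_2-CK_1-2C\ge1$. The first three terms then sum to at least $\alpha\kappa aD$. So $\dot\Gamma\ge2\alpha a\Gamma$ for $t\ge T$, provided that $\epsilon$ is small and $T$ is large.

Let $\mathcal C$ be the cone of displacements with $\Gamma(T)>0$. It contains the vector $(0,\xi)$ of Lemma~\ref{lem:gap}. Start in $\mathcal C$ with $D<\epsilon$. Since $\Gamma\le D$ and $\int a=\infty$, there is a first time $t_1$ at which $D=\epsilon$, and $\Gamma(t_1)>0$. At that time
\[
|w|\le|\Pi\zeta|/K_1,\qquad |\Pi\zeta|\ge c_1\epsilon,\qquad\text{where } c_1=(1+\kappa^{-1}+K_1^{-1})^{-1}.
\]

\textbf{Step 4: Loss of stationarity.}
Taylor expansion of the spherical gradient at $\omega$ gives
\[
\tilde g=g+S\zeta-\langle\omega,\zeta\rangle S\omega-L\langle g,\zeta\rangle\omega+O(|\zeta|^2+|\tilde M-M|).
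\]
We may assume that $C$ was chosen to cover this remainder too. By Euler's identity, $S\omega=(L-1)g+L(L-2)\mu\,\omega$. Apply $\Pi$. Since $S\ge3\alpha$ on the range of $\Pi$, and $L(L-2)\mu\le\alpha$ for large $t$, we obtain $|\Pi\omega|\le(L-1)|g|/(2\alpha)\to0$. Hence $\Pi S\omega\to0$. At time $t_1$, using $K_1\ge C/\alpha$,
\[
|\tilde g|\ge|\Pi\tilde g|\ge3\alpha|\Pi\zeta|-C|w|-C\epsilon^2-o(1)\ge2\alpha c_1\epsilon-C\epsilon^2-o(1).
\]
Fix $\epsilon\le\alpha c_1/(2C)$. For all large $T$, the right side is at least $\epsilon_0=\alpha c_1\epsilon$.
\end{proof}

These lemmas are enough to prove global convergence.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The limit $W_\infty$ is a measurable function of $A$. Suppose that the conclusion fails on a set of positive measure on which Assumption~\ref{as:or} holds. Pass to a subset of finite positive measure on which $W_\infty$ has a fixed rank $k$ and its nonzero singular values are bounded below. By Egorov's theorem and Lemma~\ref{lem:stat}, there is a further subset $K$ of positive measure on which $W_t\to W_\infty$ uniformly and, if $k<d$, $|g(t)|\to0$ uniformly.

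Let $A\in K$ be a Lebesgue density point of $K$, with limit $X_*$ and lift $z(t)$. Let $T$ be large. Since $\varphi_T$ is a diffeomorphism onto an open set and $\Psi$ is a submersion, the set $K_T=\cS\cap\Psi^{-1}(\varphi_TK)$ has density one in $\cS$ at $z(T)$. This has the following consequence.
\begin{itemize}
\item[$(*)$] Every open cone containing a nonzero tangent vector of $\cS$ at $z(T)$ contains arbitrarily small nonzero differences $\tilde z-z(T)$ with $\tilde z\in K_T$.
\end{itemize}

\textbf{Case 1: The Hessian of $\ell|_{\cM_k}$ at $X_*$ has a negative eigenvalue.}
The set $\{b=0\}$ is invariant under \eqref{eq:lift}. On it, the linearization at $X_*$ is $-\cA_{X_*}$ times the Hessian, which has a positive eigenvalue. The corresponding eigenvector $(e,0)$ lies in $E^u$, and in any chart for $X$ it is tangent to $\cS$. By uniform convergence on $K$, for large $T$ the orbits of all points of $K_T$ near $z(T)$ stay in the neighborhood given by (F4). These points, including $z(T)$, lie on a Lipschitz graph over $E^{cs}$. Their differences thus avoid an open cone around $(e,0)$, contradicting $(*)$.

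\textbf{Case 2: The Hessian is positive semidefinite.}
By Lemma~\ref{lem:crit}, $X_*$ is optimal among matrices of rank at most $k$. It is not optimal among those of rank at most $d$, so $k<d$ and $X_*\ne\Phi$. Take $\epsilon_0$ from Lemma~\ref{lem:repel}. Choose $T$ so large that $|g(t)|<\epsilon_0$ for all $t\ge T$ on every trajectory starting in $K$. Then $(*)$ contradicts Lemma~\ref{lem:repel}.
\end{proof}

\subsection{The Hessian Spectrum}

It remains to pass from the weights to the eigenvalues. Put $Q=W^L(W^L)^\top$ and $P=(W^1)^\top W^1$, which agrees with \eqref{eq:PQ} along the flow. Let $Q_*=(\Phi\Phi^\top)^{1/L}$ and $P_*=(\Phi^\top\Phi)^{1/L}$.

\begin{lemma}\label{lem:pert}
On any bounded set of parameters,
\[
\max_j|\lambda_j(H)-\lambda_j^*|\le C\big(|R|+\Delta+|Q-Q_*|+|P-P_*|\big).
\]
At a balanced point, $\tr H=\sum_{l=1}^L\tr(Q^{L-l})\tr(P^{l-1}\Sigma)$.
\end{lemma}

\begin{proof}
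The nonzero eigenvalues of $H_o$ are those of $Y\mapsto\big(JJ^*(Y\Sigma^{1/2})\big)\Sigma^{1/2}$, and
\[
JJ^*Y=\sum_lW^{L:l+1}(W^{L:l+1})^\top\,Y\,(W^{l-1:1})^\top W^{l-1:1}.
\]
Repeatedly exchanging $W^l(W^l)^\top$ with $(W^{l+1})^\top W^{l+1}$ gives, for $0\le l\le L$,
\begin{equation}\label{eq:pow}
W^{L:l+1}(W^{L:l+1})^\top=Q^{L-l}+O(\Delta),\qquad (W^{l:1})^\top W^{l:1}=P^{l}+O(\Delta).
\end{equation}
Since $\|H_f\|=O(|R|)$, Weyl's inequality proves the first claim. The product is linear in each layer, so $\tr H_f=0$. This proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}]
By Theorem~\ref{thm:conv} it suffices to treat a trajectory with $W_t\to\Phi$. Then $Q\to Q_*$ and $P\to P_*$, so Lemma~\ref{lem:pert} gives $\lambda_j(H_t)\to\lambda^*_j$.

\textbf{Clusters.}
Extend the singular vectors of $\Phi$ to orthonormal bases, and put $\sigma_i=0$ for $i>r$. The matrices $u_iv_j^\top$ are eigenvectors of $\cA_\Phi$, with eigenvalues
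\begin{equation}\label{eq:nu}
\nu_{ij}=\sum_{l=1}^L\sigma_i^{2(L-l)/L}\sigma_j^{2(l-1)/L}\qquad(0^0=1).
\end{equation}
The $r^2$ values with $i,j\le r$ lie in $[L\sigma_r^q,L\sigma_1^q]$. The $(m+n-2r)r$ values with exactly one index at most $r$ lie in $[\sigma_r^q,\sigma_1^q]$. The rest vanish. Even if the two intervals overlap, the $r^2$ largest values lie in the first and the other nonzero values lie in the second. By the min-max principle, congruence by $Y\mapsto Y\Sigma^{1/2}$ multiplies each ordered eigenvalue by a factor in $[\beta_-,\beta_+]$. This proves the three items and \eqref{eq:ratio}. The corollary is a special case, in which Assumption~\ref{as:or} is automatic.

\textbf{Rate for $d=r$.}
Apply the splitting at $X_*=\Phi$. By Lemma~\ref{lem:crit}, $y=y_s$. There is no $b$, so $|y|$ decays exponentially by \eqref{eq:ys}. As $P$, $Q$ and $R$ are smooth on $\cM_r$, Lemma~\ref{lem:pert} gives the claim.

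\textbf{Rate for $d>r$.}
Again $y=y_s$. The Hessian on $\cM_r$ is nondegenerate, so $|R|\lesssim|y|+\rho^L\lesssim|R_T|+\rho^L$. For $s=s_{r+1}\asymp\rho$, (F3) and Lemma~\ref{lem:force} give
\[
\tfrac{d}{dt}\log s=-(\gamma_{r+1}+o(1))\,s^{2L-2}+\dot\psi,\qquad \dot\psi=O(|R_T|).
\]
By \eqref{eq:int}, $\psi$ is bounded. So the derivative of $(se^{-\psi})^{2-2L}$ eventually lies between two positive constants, and $\rho\asymp t^{-1/(2L-2)}$. Integrating \eqref{eq:ys} gives $|y|=O(\rho^L)$, and hence $|R|=O(\rho^L)$. By \eqref{eq:PQ}, $|Q-Q_*|+|P-P_*|=O(\rho^2)$. Lemma~\ref{lem:pert} now bounds the error by $O(\rho^2)=O(t^{-1/(L-1)})$.

For the lower bound, use the trace formula. The two summands of $Q$ in \eqref{eq:PQ} are positive semidefinite with orthogonal ranges, and the same holds for $P$. So each factor in the formula is at least its limit minus $O(\rho^L)$. In the term $l=L-1$ we have $\tr Q\ge\tr Q_*+\rho^2/L-O(\rho^L)$, and the other factor has a positive limit. Hence
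\[
\tr H_t-\sum_j\lambda_j^*\ge c\rho^2-C\rho^L .
\]
For $L\ge3$ and large $t$, some eigenvalue therefore exceeds its limit by a constant multiple of $\rho^2$.
\end{proof}

For gradient descent we need one inequality for unbalanced weights.

\begin{lemma}\label{lem:ray}
Every unit vector $x$ satisfies $|W^1x|^2\le|W^{L:1}x|^{2/L}+(L-1)\Delta$.
\end{lemma}

\begin{proof}
We may assume $|W^1x|^2>(L-1)\Delta$. Put $x_l=W^{l:1}x$ and $c_l=|x_l|^2/|x_{l-1}|^2$. By Cauchy--Schwarz, $|x_l|^2\le|x_{l-1}|\,|(W^l)^\top x_l|$, so $|(W^l)^\top x_l|^2\ge c_l|x_l|^2$. Hence $c_{l+1}\ge c_l-\Delta$, and by induction all $x_l$ are nonzero. Multiplying gives $|x_L|^2\ge(c_1-(L-1)\Delta)^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
By Theorem~\ref{thm:conv} we may assume that the flow from $\theta_0$ has $W_t\to\Phi$. We control the imbalance as in \cite{arora19,nguegnang}. The set $\mathcal D=\{f\le f(\theta_0)+1,\ \Delta\le1\}$ is compact, by Lemma~\ref{lem:ray} and $\|W^{l+1}\|^2\le\|W^l\|^2+\Delta$. For small $\eta$, a step from a point of $\mathcal D$ lowers $f$ by at least $\eta|\nabla f|^2/2$. It raises $\Delta$ by at most $\eta^2|\nabla f|^2$, because the terms linear in $\eta$ cancel. For small $\eta$ and $\delta$, induction shows that all iterates lie in $\mathcal D$ and satisfy
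\[
\Delta\le C\delta+2\eta\,(f(\theta_0)+1).
\]
By (F2) they converge to a critical point $\theta_\infty$. The flow has $f<\tau^2/2$ at some finite time, and Euler's method converges on finite intervals. So some iterate has $f<\tau^2/2$ when $\eta$ and $\delta$ are small. By Lemma~\ref{lem:crit}, the product at $\theta_\infty$ is $\Phi$.

At $\theta_\infty$, Lemma~\ref{lem:ray} gives $x^\top Px\le(L-1)\Delta$ for unit $x\in\ker\Phi$. Thus $P$ has $n-r$ eigenvalues of size $O(\Delta)$. By \eqref{eq:pow}, $P^L=\Phi^\top\Phi+O(\Delta)$, so the other $r$ eigenvalues of $P^L$ lie in $[\sigma_r^2/2,2\sigma_1^2]$. Let $\phi$ be a Lipschitz function that vanishes near $0$ and equals $x^{1/L}$ on that interval. It acts on symmetric matrices as a Lipschitz map in the Frobenius norm, so
\[
P=\phi(P^L)+O(\Delta)=\phi(\Phi^\top\Phi)+O(\Delta)=P_*+O(\Delta).
\]
The transposed network gives $Q=Q_*+O(\Delta)$. Since $R=0$ and $\Delta=O(\eta+\delta)$, Lemma~\ref{lem:pert} completes the proof.
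\end{proof}

\end{document}
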